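# Verifying Empty Boxes with a Margin in Multi-objective Integer Flows: Nearly Tight Bounds for Branching on Arcs

Claude

*Autonomous unpublished manuscript*

## Abstract

Branching algorithms for the Multi-objective Integer Minimum Cost Flow Problem prove that a box of the objective space is empty by splitting the feasible set on single arcs until a weighted-sum bound separates every partition from the box. We study how many partitions this takes when the box has margin $\varepsilon$, that is, when it stays empty after a dilation by $1+\varepsilon$ about the ideal point. Fix the number $q\ge2$ of objectives and $0<\delta<1$, and consider networks with $n$ nodes, $m\ge n$ arcs and no parallel arcs. For $1/m\le\varepsilon\le q-1-\delta$, the logarithm of the size of the smallest tree is, in the worst case,
$$\min\{m^{1/2},n^{2/3}\}+1/\varepsilon$$
up to a factor polylogarithmic in $m$. The upper bound does not depend on supplies, capacities or costs. The lower bound holds with unit capacities, and its first term is attained on instances whose nondominated vectors are all known at the root. If the margin is instead a fixed fraction of the whole range of each objective, quasi-polynomially many partitions suffice.

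*Keywords:* Multi-objective Integer Minimum Cost Flow; Branch-and-bound; Tree size; Approximation.

## 1. Introduction

In the Multi-objective Integer Minimum Cost Flow Problem (MOIMCF), $q\ge2$ linear costs are minimized simultaneously over the integer flows of a network with $n$ nodes and $m$ arcs. Every weighted sum of the costs can be minimized in polynomial time, and this remains true when arc bounds are tightened [1]. Branching on single arcs is therefore a natural form of multi-objective branch-and-bound [18] for this problem.

Sedeño-Noda [16] recently gave an exact method of this kind. It covers the unexplored objective vectors with the boxes of Klamroth et al. [12], and it splits a partition until bounds or negative-cycle tests exclude every box. On six hard instances examined there, at least 94% of the partitions led to no nondominated vector, and the experiments point to density and supply as the causes. We ask how much of this work is forced by the scheme itself. In particular, does it disappear when the box is empty by a wide margin?

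Exponential lower bounds for branching on variables go back to Jeroslow [11] and Chvátal [4]; see [5, 6] for general disjunctions. Jeroslow's parity argument carries over to flows, but its box becomes nonempty after a dilation by $1+O(1/m)$. When a fixed error is tolerated, trees can be small: Encz, Mastrolilli and Vercesi [7] obtain polynomial size for knapsack and scheduling problems with a fixed number of knapsacks or machines. Without any branching, weighted sums give approximation factors arbitrarily close to $q$, and no better in general [9, 3]. Our margin corresponds to the gap problem of Papadimitriou and Yannakakis [14]. For flows and a fixed factor between $1$ and $q$, we know of no earlier subexponential upper bound or superpolynomial lower bound on the tree size.

Our upper bound has three ingredients. A fractional flow is rounded to an integer vector with a small imbalance, using low-dimensional faces as in Grandoni et al. [10] and a halving procedure from necklace splitting [2]. If the imbalance cannot be repaired along short residual paths, region growing [13] yields a cut on which the relevant flows have few patterns, and we branch on that cut. This alternative between a short path and a small cut comes from the analysis of unit-capacity maximum flows by Even and Tarjan [8], as does the quantity
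$$\Lambda=\min\{m^{1/2},n^{2/3}\}.$$
Finally, the weights of the objectives are taken from an analytic centre [17].

The results, for networks without parallel arcs, are as follows. First, for fixed $q$, a box with margin $\varepsilon\le1$ can be verified with $\exp(O((\Lambda+1/\varepsilon)\log^6(2m/\varepsilon)))$ partitions, whatever the numerical data (Theorem 1). Second, the term $\Lambda$ disappears if the margin is measured against the whole range of the objectives (Theorem 2). Third, both terms of Theorem 1 are necessary when $\varepsilon$ is at least $1/m$ and bounded away from $q-1$ from below (Theorem 3). In particular, the method of [16] can process $2^{\Omega(\Lambda)}$ partitions after finding the entire nondominated set at the root (Corollary 2). The upper bounds concern the smallest tree with arbitrary weights at its leaves. They are not running-time bounds for an implemented rule.

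Sections 2 and 3 define the model and a normal form. Sections 4 and 5 develop the rounding and the cuts. Sections 6 and 7 prove the upper and lower bounds, and Section 8 concludes.

## 2. Verification trees and margins

Let $G=(V,A)$ be a directed graph without loops, parallel arcs or isolated nodes. Antiparallel arcs are allowed. The balances $b$, the bounds $l\le u$ and the costs $c_e\in\mathbb Z^q$ are integer, and the set $X$ of feasible integer flows is nonempty. The ideal point $y^I$ has components $y^I_r=\min_{x\in X}c^r(x)$.

A *state*, or partition, $P$ is given by integer bounds $l\le l^P\le u^P\le u$. We write $X(P)$ for its integer flows and $\bar X(P)$ for its real flows. By total unimodularity, $\bar X(P)=\operatorname{conv}X(P)$. A *bound decision* splits $P$ into the children $x_e\le k$ and $x_e\ge k+1$, for an arc $e$ and an integer $l^P_e\le k<u^P_e$.

We identify the box $\{y:y\le z\}$ with its corner $z$, and assume $z\ge y^I$.

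**Definition 1** (Verification tree). *A state $P$ is* certified *for $z$ if some $\mu\in\mathbb R^q_{\ge0}$ satisfies $\mu\cdot c(x)>\mu\cdot z$ for all $x\in X(P)$. A* verification tree *for $z$ is a tree of bound decisions, starting from $(l,u)$, whose leaves are all certified. Its least possible number of leaves is $T(z)$.*

By separation, $P$ is certified exactly when no $x\in\bar X(P)$ has $c(x)\le z$. A tree that verifies a box also verifies every smaller box.

**Definition 2** (Margin). *The box $z$ has* margin $\varepsilon$ *if no $x\in X$ satisfies $c(x)\le z+\varepsilon(z-y^I)$.*

When objective values are nonnegative, this holds whenever the box $(1+\varepsilon)z$ is empty.

Without a margin, $T(z)$ is not bounded in terms of the network. To adapt an example from [5], take two disjoint directed cycles of capacity $U$, with costs $(2,-2)$ and $(-2,2)$ per unit of circulation, and let $z=(1,-1)$. A state containing the circulations $(j,j)$ and $(j',j')$, with $j<j'$, also contains the real circulation $(j+\frac12,j)$, of cost $z$. Hence $T(z)\ge U+1$.

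## 3. The split network

We remove the capacities in the usual way [1, Section 2.4]. The *split network* $\hat G$ has node set $V\cup A$, of size $\hat n=n+m\le3m$. Each arc $e=(i,j)$ is replaced by two arcs, called its *halves*: the half $(i,e)$ carries $x_e-l_e$, and the half $(j,e)$ carries $u_e-x_e$. The flows of $G$ correspond to the nonnegative vectors on the halves with prescribed integer net outflows $\hat b_v$. We use the same letter for both.

Let $\bar c^r$ be the reduced costs of objective $r$ under optimal potentials. Give $(i,e)$ the cost $\max\{\bar c^r_e,0\}$ and $(j,e)$ the cost $\max\{-\bar c^r_e,0\}$. By complementary slackness, a flow $x$ then costs $c^r(x)-y^I_r$. Until the end of Section 6 we may thus assume that **the halves have nonnegative costs and $y^I=0$**.

Since $X$ is finite, a box keeps its margin when its corner is raised slightly. After this change and a scaling of the objectives, a box with margin $\varepsilon$ satisfies
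$$z=\mathbf 1,\qquad\text{and no }x\in X\text{ has }c(x)\le(1+\varepsilon)\mathbf 1.\tag{1}$$
The scaled costs need not be integer. The known factor $q$ of weighted sums [9, 3] now takes the following form.

**Proposition 1** (Large margins). *If $z$ has margin $q-1$, then $T(z)=1$.*

*Proof.* By (1), every $x\in X$ has $\mathbf 1\cdot c(x)>q=\mathbf 1\cdot z$. ∎

## 4. Rounding a fractional flow

A state is *plain* if it is obtained from the root by fixing the flow on some arcs. The other arcs, and their halves, are *free*.

A *pseudoflow* of a plain state is a nonnegative integer vector $y$ on the halves that takes the prescribed values on the fixed ones. The *imbalance* of $y$ at $v$ is $\hat b_v$ minus the net outflow of $y$ at $v$. Nodes with positive imbalance are *excess nodes*, and those with negative imbalance are *deficit nodes*. The *total excess* is the sum of the positive imbalances. Put
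$$K=q\,(3+\lceil\log_2\hat n\rceil).$$

**Lemma 1** (Rounding with small imbalance). *If $P$ is plain and $x\in\bar X(P)$, then $P$ has a pseudoflow $y$ with $c(y)\le c(x)$ and total excess at most $K$.*

*Proof.* We may take $x$ to be a vertex of $\{x'\in\bar X(P):c(x')=c(x)\}$. Consider the undirected graph of the halves with noninteger flow. Its cycle space has dimension at most $q$, since otherwise it would support a nonzero circulation of cost zero, a small multiple of which could be added to or subtracted from $x$. No node has degree one, because $\hat b$ is integer.

This graph therefore splits into at most $3q$ paths, possibly closed, whose inner nodes have degree two. Indeed, a component that is a cycle gives one path, and a component with $k\ge2$ independent cycles gives at most $3k-3$.

Let $\chi$ be the signed incidence vector of one of these paths. By conservation at its inner nodes, $x$ equals an integer vector plus $\xi\chi$ on the path, for some $\xi\in(0,1)$. Replacing the coefficient $\xi$ on a subpath by any number in $[0,1]$ keeps every $x_a$ between $\lfloor x_a\rfloor$ and $\lceil x_a\rceil$.

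Call the paths *pieces*, and perform $\lceil\log_2\hat n\rceil$ rounds of the following two steps.

1. While more than $q$ pieces have a fractional coefficient, move these coefficients along a nonzero direction that preserves all $q$ costs, until one of them reaches $0$ or $1$.
2. Split each fractional piece with more than one half into two pieces of nearly equal size, both inheriting its coefficient.

Each round adds at most $q$ pieces, so at most $K$ pieces result. Each remaining fractional piece is a single half. Rounding its flow down increases no cost, and gives the pseudoflow $y$. The vector $y-x$ is a combination of the incidence vectors of the pieces with coefficients in $[-1,1]$, and each term contributes at most one unit of excess. ∎

Given lengths $\ell_a\ge0$ on the halves, a *residual path* of $y$ may traverse a free half $a$ forwards with length $\ell_a$. If $y_a\ge1$, it may also traverse $a$ backwards with length zero.

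**Definition 3** (Flexible state). *A plain state is $\rho$-*flexible *for $\ell$ if each of its pseudoflows that is not a flow has a residual path of length at most $\rho$ from some excess node to some deficit node.*

**Lemma 2** (Rounding in a flexible state). *Let $s\in\mathbb R^q_{>0}$ satisfy $c^r_a\le s_r\ell_a$ for all $a$ and $r$. If $P$ is $\rho$-flexible and $x\in\bar X(P)$, then some $x'\in X(P)$ has $c(x')\le c(x)+K\rho s$.*

*Proof.* Start from the pseudoflow of Lemma 1, and repeatedly send one unit along a simple residual path of length at most $\rho$ from an excess node to a deficit node. Each augmentation lowers the total excess by one and raises $c^r$ by at most $\rho s_r$. ∎

## 5. Making a state flexible

Throughout this section, $P$ is a plain state, $\ell\ge0$ is a length function, and $\pi$ is a vector of node potentials with
$$g_a:=\ell_a+\pi_i-\pi_j\ge0\qquad\text{for every half }a=(i,j)\text{ free in }P.$$
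For a set $E$ of such halves, put $\ell_E(x)=\sum_{a\in E}\ell_ax_a$ and $g_E(x)=\sum_{a\in E}g_ax_a$. In $\ell(x)$ the sum is over all halves, and in $g(x)$ it is over the halves free in $P$.

Fix $L\ge1$, $\sigma\in[0,L]$, $\rho\in(0,1]$ and $\lambda\in[1,m]$. A flow $x\in X(P)$ is *light* if $\ell(x)\le L$. We assume that **every light flow has $g(x)\le\sigma$**. Define
$$J=\lfloor2\log_2\hat n\rfloor+1,\quad h=\frac{\rho}{J(J+1)},\quad H=Jh,\quad\tau=\frac h{6\lambda},\quad\eta=\frac{\tau}{2\hat n},\quad M=\left\lceil\frac{18L}\eta\right\rceil.$$

We branch until each state is $\rho$-flexible or has no light flow. Each branch maintains a division of the nodes of $\hat G$ into *clusters*, and node weights $\omega_v\ge1$, with the following property.

> **(I)** No free half joins two clusters, and every cluster has weight at most $\hat n$.

Initially there is one cluster and all weights are one.

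### 5.1. Choice of a band

Let $Q$ be a plain state on the branch that has a light flow and is not $\rho$-flexible. Take a pseudoflow $y$ that shows this, and a cluster $C$ containing an excess node of $y$. Since $X(Q)\ne\emptyset$ and no free half leaves or enters $C$, the imbalances in $C$ sum to zero. So $C$ also contains a deficit node.

We define functions $f,p$ on $C$ and a number $\beta$. Put $\pi'=\pi-\min_C\pi$.

- *Case 1: $\max_C\pi'>H$.* Let $f=p=\max_C\pi-\pi$ and $\beta=h$.
- *Case 2: $\max_C\pi'\le H$.* Let $f$ be the residual distance from the excess nodes of $C$, truncated at $\rho+1$. Let $p=f-\pi'$ and $\beta=H+h$, so that $J\beta=\rho$.

In both cases $f$ takes the value $0$ and a value greater than $J\beta$. Moreover, every free half $a=(i,j)$ in $C$ satisfies
$$p_j-p_i\le g_a.\tag{2}$$
In Case 1 the left side is $g_a-\ell_a$. In Case 2 the inequality follows from $f_j-f_i\le\ell_a$.

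**Lemma 3** (Thin band). *For some $\alpha\in\{0,\beta,\dots,(J-1)\beta\}$, the sets*
$$C^-=\{f\le\alpha\},\qquad B=\{\alpha<f\le\alpha+\beta\},\qquad C^+=\{f>\alpha+\beta\}$$
*satisfy $\omega(B)\le\min\{\omega(C^-),\omega(C^+)\}$.*

*Proof.* For $0\le k\le J$, the weights of $\{f\le k\beta\}$ and $\{f>k\beta\}$ lie in $[1,\hat n]$. If $\alpha=k\beta$ fails, then passing from $k$ to $k+1$ more than doubles the first weight or more than halves the second. Each event occurs at most $\log_2\hat n$ times, and $J>2\log_2\hat n$. ∎

Let $E$ consist of the free halves in $C$ that lie neither inside $C^-$ nor inside $C^+$. For $\theta\in I=[\alpha,\alpha+h]$, put $S_\theta=\{v\in C:p_v\le\theta\}$. Then $C^-\subseteq S_\theta\subseteq C^-\cup B$, so every free half crossing $S_\theta$ belongs to $E$.

Let $x^{\rm out}(\theta)$ and $x^{\rm in}(\theta)$ be the total flow of $x$ on the free halves leaving and entering $S_\theta$.

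**Lemma 4** (Flow across the level cuts). *Every $x\in X(Q)$ satisfies*
$$\int_Ix^{\rm out}(\theta)\,d\theta\le g_E(x),\qquad\int_Ix^{\rm in}(\theta)\,d\theta\le2\ell_E(x).$$

*Proof.* The first inequality follows from (2). In Case 1, the second follows from $p_i-p_j=\ell_a-g_a\le\ell_a$.

In Case 2, consider $U_\theta=\{v\in C:f_v\le\theta\}$ for $\theta\in I'=[\alpha,\alpha+h+H]\subseteq[0,\rho]$. The free halves crossing these sets also belong to $E$. No free half with $y_a\ge1$ enters $U_\theta$, because backward steps have length zero. Also, $U_\theta$ contains no deficit node. Thus the net outflow of $x$ from $U_\theta$ on free halves is at least that of $y$, which is nonnegative. Integrated over $I'$, the inflow of $x$ into $U_\theta$ is therefore at most its outflow. The integrated outflow is at most $\ell_E(x)$, since $f_j-f_i\le\ell_a$.

Now suppose that $a=(i,j)$ enters $S_\theta$ for a subset of $I$ of measure $\kappa>0$. Then $\kappa=\min\{p_i,\alpha+h\}-\max\{p_j,\alpha\}$. Since $f=p+\pi'$ and $0\le\pi'\le H$, the same half enters $U_\theta$ for a subset of $I'$ of measure at least
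$$\min\{f_i,\alpha+h+H\}-\max\{f_j,\alpha\}\ \ge\ \kappa+\pi_i-\pi_j\ \ge\ \kappa-\ell_a.$$
Multiplying by $x_a$ and summing gives $\int_Ix^{\rm in}-\ell_E(x)\le\ell_E(x)$. ∎

### 5.2. Choice of a cut

By flow conservation, $D(\theta)=x^{\rm in}(\theta)-x^{\rm out}(\theta)$ is the same for all $x\in X(Q)$. This allows one threshold to serve all flows. Put $D^+=\max\{D,0\}$.

Let $\nu(v)=\deg_G(v)/m+1/n$ for $v\in V$, and let $\nu=0$ on the other nodes of $\hat G$. The total of $\nu$ is $3$.

**Lemma 5** (Good threshold). *There is a $t$ in the middle third of $I$ such that, with $W=(t-2\tau,t+2\tau)$ and $Z=\{v\in V\cap C:p_v\in W\}$:*

1. *$\nu(Z)\le8\nu(B)/\lambda$;*
2. *$\int_WD^+\le(8/\lambda)\int_ID^+$;*
3. *no $v\in C$ has $p_v\in(t-\eta,t]$.*

*Proof.* Choose $t$ uniformly in the middle third. Then $W\subseteq(\alpha,\alpha+h)$, which implies $Z\subseteq B$. A given number lies in $W$ with probability at most $12\tau/h=2/\lambda$. By Markov's inequality, each of the first two conditions fails with probability at most $1/4$. The third fails with probability at most $3\hat n\eta/h\le1/4$. ∎

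The *overlap* $o_a$ of a free half $a=(i,j)$ in $C$ is the measure of the part of $W$ between $p_i$ and $p_j$. Since $D^+\le x^{\rm in}$, Lemmas 4 and 5 give, for every $x\in X(Q)$,
$$\sum_ao_ax_a=\int_W(2x^{\rm out}+D)\le2g_E(x)+\frac{16}{\lambda}\,\ell_E(x).\tag{3}$$

A free arc of $G$ is *cut* if one of its halves crosses $S_t$. Its *chosen half* is a half of larger overlap. A cut arc is *near* if both its endpoints lie in $Z$, and *far* otherwise.

By condition 3 of Lemma 5, every chosen half has overlap at least $\eta$. The chosen half of a far arc has overlap at least $\tau$. To see this, note that the $p$-intervals of the two halves together form an interval containing $t$ and a point outside $W$, so the two overlaps sum to at least $2\tau$.

To *query* a half $a$ is to create, by successive bound decisions, the children $x_a=0,\dots,x_a=M$ and $x_a>M$, omitting values outside the bounds. For a light flow the right side of (3) is at most $18L$. Hence, for a chosen half, the last child has no light flow.

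> **Algorithm 1: Decompose**
>
> **Input:** a plain state $Q$, with clusters and weights satisfying (I).
>
> 1. If $Q$ has no light flow or is $\rho$-flexible, make it a leaf and stop.
> 2. Choose $C$, $B$ and $t$ as in Lemmas 3 and 5.
> 3. Query the chosen halves of the cut arcs one after another. Make every child without a light flow a leaf.
> 4. Replace the cluster $C$ by $S_t$ and $C\setminus S_t$, and double the weights in $B$.
> 5. Apply the algorithm to each remaining state.

### 5.3. Size of the tree

**Proposition 2** (Decomposition). *Started at $P$, Algorithm 1 produces a tree in which every leaf has no light flow or is $\rho$-flexible. The logarithm of its number of leaves is*
$$O\!\left(\left(\frac{\lambda\sigma+L}{\rho}+\min\Big\{\frac m\lambda,\frac{n^2}{\lambda^2}\Big\}\right)\log^3\hat n\;\log\frac{\hat nL}{\rho}\right).$$

*Proof.* After step 3, no free half crosses $S_t$. The new weight of $S_t$ is at most $\omega(C^-)+2\omega(B)$, which is at most the old weight of $C$ by Lemma 3. The same holds for $C\setminus S_t$, so (I) is preserved. Both new clusters are nonempty, and hence the algorithm terminates.

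By (I), a node belongs to the band $B$ at most $\log_2\hat n$ times along a branch. A half in $E$ either has an endpoint in $B$, or joins $C^-$ and $C^+$ and becomes fixed. Each half therefore belongs to $E$ at most $J$ times along a branch.

Consider a state of the tree that contains a light flow $x$. The answers to the queries leading to it are values of $x$. We bound the number of nonzero answers.

For the far arcs of one step, this number is at most the right side of (3) divided by $\tau$, that is, $(12\lambda g_E(x)+96\ell_E(x))/h$. Over the branch, the far arcs contribute at most
$$J(12\lambda\sigma+96L)/h.$$

Let $Z^*$ be the union of the sets $Z$ along the branch. Lemma 5 gives $\nu(Z^*)\le(8/\lambda)\cdot3\log_2\hat n\le12J/\lambda$. So $Z^*$ has total degree at most $12Jm/\lambda$ and contains at most $12Jn/\lambda$ nodes. Every near arc has both endpoints in $Z^*$, and $G$ has no parallel arcs. The number of near arcs is thus at most
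$$\min\{12Jm/\lambda,\ (12Jn/\lambda)^2\}.$$

Let $R$ be the sum of these two bounds. A state at which a query is made contains a light flow and is determined by the earlier answers. These form a sequence of length less than $m$, with entries in $\{0,\dots,M\}$, of which at most $R$ are nonzero. There are at most $m(1+mM)^R$ such sequences, and each query has at most $M+2$ children. The claim follows from $1/h=O(J^2/\rho)$ and $\log(mM)=O(\log(\hat nL/\rho))$. ∎

## 6. Upper bounds

**Theorem 1** (Verification with a margin). *If $z$ has margin $\varepsilon$, with $0<\varepsilon\le1$, then*
$$\log T(z)=O\!\left(q^3\Big(\Lambda+\frac1\varepsilon\Big)\log^6\frac{qm}{\varepsilon}\right).$$
*The implied constant is absolute.*

*Proof.* Assume (1). For a plain state $P$ that is not certified, define
$$\Phi(P)=\max\Big\{\prod_{r=1}^q\big(1+\varepsilon-c^r(x)\big):\ x\in\bar X(P),\ c(x)\le(1+\varepsilon)\mathbf 1\Big\}.$$
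Some $x^0\in\bar X(P)$ has $c(x^0)\le\mathbf 1$, so $\varepsilon^q\le\Phi(P)\le2^q$. We describe a *phase*: a tree rooted at $P$ whose uncertified leaves $Q$ are plain and satisfy $\Phi(Q)\le\Phi(P)/2$.

Let $x^*$ attain the maximum, and put
$$s_r=1+\varepsilon-c^r(x^*)>0,\qquad\ell=\sum_r\frac{c^r}{s_r},\qquad L=\sum_r\frac{1+\varepsilon}{s_r}.$$
The logarithm of the product has gradient $-\ell$ at $x^*$. Hence $x^*$ minimizes $\ell$ over all of $\bar X(P)$, with value $L-q\ge0$. From $L-q\le\ell(x^0)\le L/(1+\varepsilon)$ we get $q\le L\le2q/\varepsilon$.

Let $\pi$ be optimal dual potentials for this minimization. Then $g\ge0$ on the free halves, and $g(x)=\ell(x)-(L-q)$ on $X(P)$. Every light flow thus has $g(x)\le q$. Apply Proposition 2 with $\sigma=q$, $\lambda=\Lambda$ and $\rho=1/(8K)$. Since $\min\{m/\Lambda,n^2/\Lambda^2\}\le\Lambda$, the logarithm of the number of leaves is
$$O\big(q^2(\Lambda+1/\varepsilon)\log^5(qm/\varepsilon)\big).\tag{4}$$

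A leaf without a light flow is certified by $\mu_r=1/s_r$. So an uncertified leaf $Q$ is plain and $\rho$-flexible. Let $x$ attain $\Phi(Q)$, and put $\xi_r=(1+\varepsilon-c^r(x))/s_r\ge0$. Then
$$\sum_r\xi_r=L-\ell(x)\le q.$$
If every $\xi_r$ were at least $1/8$, Lemma 2 would give an integer flow of cost at most $c(x)+s/8\le(1+\varepsilon)\mathbf 1$, contrary to (1). So some $\xi_r<1/8$. The arithmetic-geometric mean inequality, applied to the other $q-1$ factors, gives
$$\frac{\Phi(Q)}{\Phi(P)}=\prod_r\xi_r\le\frac18\Big(\frac q{q-1}\Big)^{q-1}<\frac12.$$

Start a phase at the root, unless it is certified, and then at every uncertified leaf. A branch passes through at most $1+q\log_2(2/\varepsilon)$ phases. Multiplying this number by (4) proves the theorem. ∎

The method of [16] uses one tree for all boxes. With fixed $q$ and $\varepsilon$ and polynomially bounded data, this requirement costs only a further polylogarithmic factor in the exponent. Let $\Delta_r=\max_{x\in X}c^r(x)-y^I_r$ be the range of objective $r$ for the original integer costs.

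**Corollary 1** (One tree for all boxes). *Fix $q$ and $\varepsilon\in(0,1]$. A single tree with*
$$\exp\Big(O\big(\Lambda\,\log^6(2m)\,\log^q(2+\|\Delta\|_\infty)\big)\Big)$$
*leaves verifies every box with integer corner and margin $\varepsilon$.*

*Proof.* Truncate each $z_r-y^I_r$ at $\Delta_r$ and, if the result is positive, round it up to a power of $1+\varepsilon/3$. The new box has margin $\varepsilon/3$, because $(1+\varepsilon/3)^2\le1+\varepsilon$. A state certified for the new box is certified for $z$. There are $O(\log^q(2+\|\Delta\|_\infty))$ new boxes. Apply their trees one below another, skipping redundant decisions. The number of leaves is at most the product of their numbers of leaves. ∎

The term $\Lambda$ can be avoided when the margin is comparable to the whole range of the objectives.

**Theorem 2** (Margin relative to the range). *Suppose that every $\Delta_r$ is positive and that no $x\in X$ has $c(x)\le z+\varepsilon\Delta$, where $0<\varepsilon\le1$. Then*
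$$\log T(z)=O\big(q^2\varepsilon^{-1}\log^5(qm/\varepsilon)\big).$$

*Proof.* Use the nonnegative costs of Section 3 without scaling. Put $s=\varepsilon\Delta$ and $\ell^0=\sum_rc^r/s_r$. The maximum of $\ell^0$ over all flows is at most $L=q/\varepsilon$.

By duality for this maximization, there are potentials $\pi$ such that $\ell_a:=\pi_j-\pi_i\ge\ell^0_a$ on every half $a=(i,j)$, and $\ell(x)$ equals that maximum for every flow $x$. For these lengths, $g=0$ and every flow is light.

Apply Proposition 2 at the root, with $\sigma=0$, $\lambda=m$ and $\rho=1/K$. The tree has the stated size, and its leaves are empty or $\rho$-flexible. If a flexible leaf contained a real flow of cost at most $z$, Lemma 2 would give an integer flow of cost at most $z+\varepsilon\Delta$. So every leaf is certified. ∎

## 7. Lower bounds

Both constructions start from a simple undirected graph and replace each edge by two antiparallel arcs with bounds $[0,1]$. For edge sets $F_1\subseteq F$, let $P(F,F_1)$ be the state that fixes both arcs of each edge of $F_1$ to one, and both arcs of each edge of $F\setminus F_1$ to zero. The next lemma is an adversary argument in the style of Pudlák and Impagliazzo [15].

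**Lemma 6** (Adversary). *If no state $P(F,F_1)$ with $|F|<k$ is certified for $z$, then $T(z)\ge2^k$.*

*Proof.* Descend a verification tree, letting $F$ be the set of edges branched on so far, and keeping $P(F,F_1)$ inside the current state. A decision on an edge of $F$ has one child that preserves this property. A decision on a new edge has two, because both arcs of the edge can be given the value prescribed by the child. No leaf is reached while $|F|<k$. The descents therefore fork at least $k$ times and reach at least $2^k$ leaves. ∎

### 7.1. Wide margins

**Proposition 3** (Hidden route). *Fix $q\ge2$ and $0<\delta<1$. For every integer $w\ge1$ there is an instance with $\Theta(w^3)$ nodes, $\Theta(w^4)$ arcs, unit capacities, one unit of supply and costs in $\{0,1\}$, with the following properties.*

1. *It has exactly $q$ nondominated vectors, namely the lexicographic minima for the $q$ cyclic orders of the objectives.*
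2. *Some box with integer corner $z$ and margin $q-1-\delta$ has $T(z)\ge2^{w^2}$.*

*Proof.* Put $k=w^2$ and $N=q\lceil2q/\delta\rceil k$. We build a layered graph of the kind that is extremal in [8]. Layers $0$ and $N$ are single nodes. Layers $1$ and $N-1$ have a node for each pair $(i,j)\in\{1,\dots,w\}^2$. Every other layer has nodes $1,\dots,w$.

For each pair $(i,j)$, add a path from layer $0$ to layer $N$. It visits the node $(i,j)$ in layers $1$ and $N-1$, the node $i$ in the other inner layers of even index, and the node $j$ in those of odd index. Each edge determines its pair, so these $k$ paths are edge-disjoint.

Take $q$ copies of this graph that share only their first and last nodes, and send one unit of supply from the first node to the last. Every arc of copy $r$ has as cost the unit vector $\mathbf e_r$. The numbers of nodes and arcs are as stated.

An integer flow contains a simple directed path from the source to the sink. This path stays in one copy $r$ and has at least $N$ arcs, so $c(x)\ge N\mathbf e_r$. The nondominated vectors are thus $N\mathbf e_1,\dots,N\mathbf e_q$, and $y^I=0$. The vector $N\mathbf e_r$ is the minimum for the cyclic order ending in $r$.

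Let $z=(N/q+2k)\mathbf 1$. It has margin $q-1-\delta$, because
$$(q-\delta)(N/q+2k)<N-\delta N/q+2qk\le N.$$

Suppose $|F|<k$. In each copy $r$, one of the $k$ paths avoids $F$. This path, together with the cycles of length two on the edges of $F_1$, is a flow of $P(F,F_1)$ with cost at most $N\mathbf e_r+2k\mathbf 1$. The average of these $q$ flows has cost at most $z$. So $P(F,F_1)$ is not certified, and Lemma 6 applies. ∎

The algorithm of [16] also removes and fixes arcs by reduced costs. These operations do not escape the bound.

**Corollary 2** (The circulation-ranking algorithm). *On the instances of Proposition 3, Algorithm 4 of [16] extracts $\Omega(2^{w^2}/m)$ states, for every family of weights and every rule for the opening arc.*

*Proof.* We turn a run into a verification tree for $z$ with $O(m)$ leaves per extraction. No incumbent vector is at most $z$, so $z$ always lies in a box of the search region. Apart from branching, the algorithm can act on such a box in three ways.

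(i) It excludes the box by the ideal point of the state or by a weighted bound. The state is then certified.

(ii) It excludes the box by a negative-cycle detection that finds no cycle, at this state or an ancestor. At most $2m$ residual arcs are removed before the detection. By the reduced-cost inequality in the proof of [16, Proposition 6], all integer flows that move along a given removed arc exceed the box in one common objective. Each removal is thus a bound decision whose other child is certified. The remaining state is also certified: the proof of [16, Proposition 5] uses only the positivity of the circuit coefficients, so it applies to real flows.

(iii) While the box is not excluded, it tightens at most $2m$ bounds per extraction by the same reduced-cost test. Each tightening is again a bound decision whose other child is certified.

Follow each branch of the run until (i) or (ii) occurs or the state becomes empty. This gives the required tree, and Proposition 3 applies. ∎

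### 7.2. Narrow margins and the combined bound

The second construction is a network version of Jeroslow's example [11].

**Proposition 4** (Parity). *Take a bipartite graph with an odd number $N=2k-1$ of edges, zero balances, and the cost $(1,-1,0,\dots,0)$ on every arc. The box $z=(N,-N,0,\dots,0)$ has every margin $\varepsilon<1/N$, and $T(z)\ge2^k$.*

*Proof.* Here $y^I=(0,-2N,0,\dots,0)$, so a flow in the dilated box would have $|c^1(x)-N|\le\varepsilon N<1$. But $c^1(x)$ is even, since every cycle has even length.

If $|F|<k$, then $P(F,F_1)$ contains a flow with $c^1=2|F_1|<N$ and a flow with $c^1=2|F_1|+2(N-|F|)>N$. A convex combination of the two has cost $z$, and Lemma 6 applies. ∎

With $q=2$ these instances have $\Delta=(2N,2N)$, so the factor $1/\varepsilon$ in Theorem 2 is also necessary.

**Theorem 3** (Worst-case number of partitions). *Fix $q\ge2$ and $0<\delta<1$. Let $n$ be sufficiently large, $n\le m\le n^2$, and $1/m\le\varepsilon\le q-1-\delta$. Let $T^*$ be the largest value of $T(z)$ over all boxes with margin $\varepsilon$ in instances with at most $n$ nodes and at most $m$ arcs. Then*
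$$\log T^*=\Omega(\Lambda+1/\varepsilon)\qquad\text{and}\qquad\log T^*=O\big((\Lambda+1/\varepsilon)\log^6m\big).$$

*Proof.* A box with a given margin also has every smaller margin. The upper bound is Theorem 1 with margin $\min\{\varepsilon,1\}$.

Proposition 3, with $w$ the integer part of a small constant times $\min\{m^{1/4},n^{1/3}\}$, gives $\log T^*=\Omega(\Lambda)$. This suffices if $\varepsilon>1/8$. Otherwise let $N$ be the largest odd integer not exceeding $1/(8\varepsilon)$. Since $N\le m/8\le n^2/8$, the instance of Proposition 4 fits within $n$ nodes and $m$ arcs, and it gives $\log T^*=\Omega(1/\varepsilon)$. ∎

## 8. Conclusions

For boxes with a margin, the two factors singled out by the experiments of [16] behave differently in the worst case. The supply does not enter the bound at all. The density enters through $\min\{m^{1/2},n^{2/3}\}$, which stops growing at $m=n^{4/3}$.

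The dependence on the margin is abrupt. The factor $q$ is verified at the root, and every fixed smaller factor can require $2^{\Omega(\Lambda)}$ partitions. Up to polylogarithmic factors, that same exponent already suffices for the factor $1+1/\Lambda$.

The logarithmic factors make the upper bounds asymptotic statements, and we claim no practical speed-up. The lower bound does suggest a change of method. In Proposition 3, branching on whether the net flow from the source into copy $r$ is at least one verifies the box with $q$ leaves. Whether branching on sums of arcs gives polynomial trees for every fixed margin and fixed $q$ remains open.
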